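\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\indic}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{\large\textbf{Control Functions for Discrete Treatments in Binary Response Models:\\
Implied Instrument Violations and Sign Errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Probit and logit models with a discrete endogenous treatment are often estimated by
adding a first-stage residual to the index. We show that the assumption behind this
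method conflicts with independence of the instrument. Take a binary treatment, a
relevant instrument, any link, and any additive control that is monotone in the
treatment. If the control accounts for a selection bias $S$, the law of the latent
error must move with the instrument by at least a constant times $S^3$. The constant
depends only on the first stage, and the exponent is exact. We also find the exact
exponent for every finite-valued treatment whose cumulative probabilities at two
instrument values are all different. For a binary treatment with smooth controls and
continuous variation in the index and the propensity score, we characterize the
analytic mean functions that avoid the conflict. The estimator fails as well. In a
probit model with threshold selection on an unbounded confounder, a valid instrument
and finitely supported regressors, every residual-inclusion probit takes the sign of
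the confounding once the outcome is sufficiently rare.
\end{abstract}

\section{Introduction}

A control function corrects for endogeneity by adding a first-stage residual to the
outcome equation. With a probit outcome and a continuous treatment, joint normality
justifies this exactly (Rivers and Vuong, 1988). The same two steps are widely used
for binary, ordered and count treatments, as two-stage residual inclusion (Terza et
al., 2008) or as the generalized-residual control function (Wooldridge, 2014, 2015).
There the justification is an assumption: once the residual is in the index, the rest
of the error is independent of the treatment and the instrument.

Can that assumption hold when the instrument is valid? Consider a binary treatment and
a randomized instrument. The residual takes two values, with probabilities that the
instrument changes. The latent error is a multiple of the residual plus independent
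noise, and its law is not supposed to change. For probit or logit noise, deconvolution
shows quickly that the two requirements conflict. That observation raises the
questions of this paper. Could another link or another residual remove the conflict?
If not, how large must the violation be, in probability units? And what does the
estimator converge to when the instrument really is valid?

\paragraph{Relation to Taylor and Wulff (2026).}
Taylor and Wulff, henceforth TW, carry the sensitivity analysis of Conley et al.\
(2012) over to the control-function probit. Two of their three applications have a
binary treatment. For that case they offer the generalized-residual model and the
recursive bivariate probit as non-nested alternatives, and they do not rank them. Our
results give a ranking. The bivariate probit accommodates endogeneity together with an
independent, relevant instrument. The generalized-residual model does not, whatever
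direct effect is assumed. The gap between structural and index units that TW identify
also turns out to govern the bias of the two-step estimator for rare outcomes.

\paragraph{Contributions.}
(i) For a finite-valued treatment we bound from below the violation that residual
inclusion implies, uniformly over all links and all additive controls
(Theorem~\ref{t:main}). The condition is that the cumulative treatment probabilities
at two instrument values do not coincide. The exponent in the bound is exact and is
determined by how those probabilities interlace.
(ii) For a binary treatment, smooth controls and a rectangle of index and propensity
values, we find all analytic mean functions for which a control is compatible with
mean independence of the instrument (Theorem~\ref{t:class}). They are the constants
plus at most two exponentials, and their limits. No distribution function is among
them.
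(iii) We study the two-step probit when the instrument is valid and selection is a
threshold rule in an unbounded confounder. With finitely supported regressors and any
finite set of controls, the estimated average effect is inconsistent at almost every
parameter value. For sufficiently rare or common outcomes it has the sign of the
confounding, however strong the instrument (Theorem~\ref{t:rare}). In the bivariate
probit with bounded covariates independent of the instrument, and at almost every
parameter value, small first-stage slopes can place the generalized-residual estimand
anywhere in an interval of length one (Theorem~\ref{t:weak}).

\paragraph{Related literature.}
It is well understood that a discrete treatment does not reveal its first-stage error,
so that the usual derivation of a control variable breaks down (Chesher, 2005; Imbens
and Newey, 2009; Clarke and Windmeijer, 2012). Han and Kaido (2024) respond with
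set-valued controls and bounds. The bias of residual inclusion has been documented by
simulation (Freedman and Sekhon, 2010; Basu et al., 2018) and calculated in particular
models (Cai et al., 2011; Wan et al., 2018). The closest idea to ours is that a
parametric model can contradict the causal assumptions it is meant to serve. It
appears in the null paradox of Robins and Wasserman (1997) and in the uncongeniality
of logistic association models with an instrument (Robins and Rotnitzky, 2004;
Vansteelandt et al., 2011). Those results concern given specifications. We know of no
earlier bound or classification that ranges over links and controls. Exact controls
are known for linear means (Heckman, 1978) and exponential means (Terza, 1998;
Tchetgen Tchetgen, 2014), and Theorem~\ref{t:class} completes that list.

\section{Model and estimands}

\subsection{A binary response model with a discrete treatment}

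Let $d$ be the treatment, $x$ the covariates, $z$ the instrument, and $w=(x,z)$. The
outcome is
\begin{equation}\label{e:y}
y=\indic\{x'\beta+\delta d+z'\gamma+\varepsilon\ge0\},
\end{equation}
and a potential outcome $y(\cdot)$ changes $d$ with $\varepsilon$ held fixed. Exact
exclusion is $\gamma=0$. We leave $\gamma$ unrestricted.

\begin{assumption}[Independent instrument]\label{a:iv}
$\varepsilon$ is independent of $z$ given $x$.
\end{assumption}

\begin{assumption}[Residual inclusion]\label{a:ri}
$\varepsilon=c(d,w)-\nu$ for some function $c$, where $\nu$ is independent of $(d,z)$
given $x$.
\end{assumption}

We call $c$ the \emph{control}, and the distribution function $F$ of $\nu$ given $x$
the \emph{link}. Assumption~\ref{a:ri} gives the estimating equation
\[
\Pr(y=1\mid d,w)=F\{x'\beta+\delta d+z'\gamma+c(d,w)\}.
\]
It also licenses the practice of computing treatment effects with the control held
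fixed. Usually $c=\theta r$ for a residual $r$. For a binary treatment with propensity
score $p=\Phi(\pi)$, the raw residual is $d-p$ and the generalized residual is
\begin{equation}\label{e:gr}
r(d,\pi)=d\,\Lambda(\pi)-(1-d)\,\Lambda(-\pi),\qquad \Lambda=\varphi/\Phi .
\end{equation}
We restrict neither $F$ nor the form of $c$. Polynomials in a residual, and their
interactions with $d$ and $x$, are therefore included.

\subsection{Estimands: the implied violation and the selection bias}

Maintain Assumption~\ref{a:ri} and let $d$ take finitely many values. Fix $x$ and two
instrument values $z_0,z_1$. Let $\mu_j$ be the law of the control given $(x,z_j)$,
and put
\[
H_j(a)=\int F(a+c)\,\mu_j(dc)=\Pr(a+\varepsilon\ge0\mid x,z_j).
\]

\begin{definition}[Implied violation]
$V=\sup_{a\in\R}|H_1(a)-H_0(a)|$.
\end{definition}

Thus $V$ is the largest change in an outcome probability that the model attributes to
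the instrument when the whole structural index is held fixed. It is the Kolmogorov
distance between the two conditional laws of $\varepsilon$. Assumption~\ref{a:iv}
requires $V=0$.

\begin{definition}[Selection bias]
Let $L$ be the larger of the diameters of the supports of $\mu_0$ and $\mu_1$. Then
$S=\sup_{a\in\R}\{F(a+L)-F(a)\}$.
\end{definition}

Thus $S$ is the largest gap in outcome probabilities between two treatment groups with
the same instrument value and the same structural index. It measures the endogeneity
that the control is meant to absorb, and $S>0$ exactly when $L>0$.

\subsection{First-stage thresholds}

At $z_j$, list the treatment values in increasing order of the control, breaking ties
in any way. Let $T_j$ be the set of cumulative treatment probabilities along this list
that lie in $(0,1)$. For a control that increases with $d$, these are the values of
the distribution function of $d$ given $(x,z_j)$.

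\begin{assumption}[Relevance]\label{a:rel}
$T_0$ and $T_1$ are nonempty and disjoint.
\end{assumption}

Let $g$ be the smallest distance between two points of $T_0\cup T_1\cup\{0,1\}$. Sort
$T_0\cup T_1$ and let $R$ be the number of \emph{runs}, that is, maximal blocks of
consecutive points from the same set. A treatment with $K$ values has
$2\le R\le 2K-2$.

For a binary treatment with propensity scores $p_0,p_1\in(0,1)$, we have $R=2$. If the
control is monotone in $d$, in the same direction at both instrument values, then
Assumption~\ref{a:rel} says that $p_0\ne p_1$, and
\[
g=\min\{|p_1-p_0|,\;p_0,\;p_1,\;1-p_0,\;1-p_1\}.
\]
If also $p_1\ne1-p_0$, the assumption holds for every control.

\section{The violation implied by residual inclusion}

\subsection{A bound for all links and controls}

\begin{theorem}[Exact order of the implied violation]\label{t:main}
Let $d$ take finitely many values, and let Assumptions~\ref{a:ri} and~\ref{a:rel}
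hold.
\begin{enumerate}[label=(\alph*),nosep]
\item \textbf{(Lower bound.)} There is a constant $C_R>0$, depending only on $R$, such
that for every link and every control
\begin{equation}\label{e:main}
V\ \ge\ C_R\,g\,S^{R+1}.
\end{equation}
\item \textbf{(The exponent is exact.)} Fix the treatment probabilities and the two
orderings. There is $C<\infty$ such that, for every $s\in(0,1/2]$, the probit link and
some control that is nondecreasing along these orderings give $S=s$ and
$V\le Cs^{R+1}$. For a binary treatment with $p_0,p_1\in[\epsilon,1-\epsilon]$, a
multiple of the Pearson residual $(d-p)/\sqrt{p(1-p)}$ gives $S=s$ and
$V\le C_\epsilon|p_1-p_0|\,s^3$.
\item \textbf{(Residuals with unequal variances.)} Let $r$ be a fixed residual with
$\Var(r\mid x,z_0)\ne\Var(r\mid x,z_1)$. There is $C'>0$, depending only on $r$ and the
treatment probabilities, such that $V\ge C'S^2$ for every link and every control of
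the form $c=\theta r+b(z)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The difference $H_1-H_0$ is the convolution
of the law of $\nu$ with a step function that changes sign at most $R$ times. At low
frequencies this convolution acts like a differential operator of order at most $R$,
and such an operator cannot annihilate a probability density. Part (b) uses the
Borsuk--Ulam theorem to construct a control whose first $R$ moments do not depend on
the instrument.

\begin{corollary}[Incompatibility]\label{c:imp}
Let $d$ take finitely many values, and let Assumptions~\ref{a:iv}--\ref{a:rel} hold at
$(x,z_0,z_1)$. Then $\mu_0$ and $\mu_1$ are the same point mass. Hence $\varepsilon$
is independent of $d$ given $(x,z_j)$, and the treatment is exogenous there.
\end{corollary}

Indeed, $V=0$ forces $L=0$ by \eqref{e:main}, and distinct translates of $F$ are
distinct functions.

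A sensitivity offset cannot remove the violation. Changing $\gamma$ in \eqref{e:y}
amounts to adding a function of $z$ to the control, which leaves $S$, $g$ and $R$
unchanged. Nor does the violation become negligible next to the first stage when the
instrument is weak. For a binary treatment with monotone controls, propensity scores
in $[\epsilon,1-\epsilon]$ and $S\le1/2$, the smallest possible $V/|p_1-p_0|$ lies
between two constant multiples of $S^3$.

The residuals in common use do not attain this order. The raw and generalized
residuals have variances $p(1-p)$ and $\Lambda(\pi)\Lambda(-\pi)$, and both decrease
strictly in $|p-1/2|$. Part (c) therefore applies whenever
$p_1\notin\{p_0,1-p_0\}$. As an illustration, take the probit link, the generalized
residual and $\theta=0.58$, the loading in TW's simulation of this model. At $a=-1$,
raising the propensity score from $0.1$ to $0.5$ raises $H$ from $0.170$ to $0.184$.
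That simulation has an invalid instrument even at $\gamma=0$.

\begin{remark}[Probit and logit links]
Three further facts are elementary for these links. First, $H_1-H_0$ is analytic, so
when $V>0$ it vanishes only at isolated index values. Second, the characteristic
function of $F$ has no real zeros. Assumptions~\ref{a:iv}--\ref{a:ri} then force
$\mu_0=\mu_1$ for a treatment of any type. For a count with full support and a control
strictly increasing in $d$, this makes the instrument irrelevant. Third, a
heteroskedastic probit does not help. If $\nu\mid d,w\sim N(0,\sigma^2(d,w))$,
identifiability of finite normal mixtures (Teicher, 1963) forces $(c,\sigma)$ to have
the same law at $z_0$ and $z_1$. For a binary treatment with
$p_1\notin\{p_0,1-p_0\}$, that law is a point mass.
\end{remark}

\subsection{Which outcome models admit a control function}

Residual inclusion is also used for general conditional means, with no latent error.
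We now ask only for mean independence, and only over a bounded range of the index. Let
$d$ be binary, let $a=x'\beta$, and suppose that
\[
\E[y(0)\mid d,w]=M_d\{a+c_d(p)\},\qquad p=\Pr(d=1\mid w).
\]
The mean functions $M_0,M_1$ may be unbounded and may differ. Suppose that, at each
index value in an open interval $I$, the instrument moves $p$ over an open interval
$J\subset(0,1)$. Then $\E[y(0)\mid x,z]=\E[y(0)\mid x]$ requires that
\begin{equation}\label{e:coh}
p\,M_1\{a+c_1(p)\}+(1-p)\,M_0\{a+c_0(p)\}\quad\text{is constant in }p\in J
\text{ for each }a\in I .
\end{equation}
We say that there is \emph{selection} if $M_1\{a+c_1(p)\}\ne M_0\{a+c_0(p)\}$
somewhere on $I\times J$. Write $D$ for differentiation in the index.

\begin{theorem}[Compatible mean functions]\label{t:class}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item \textbf{(Necessity.)} Let $M_0,M_1\in C^3(\R)$ and $c_0,c_1\in C^2(J)$ satisfy
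\eqref{e:coh} with selection. Then there are $p^*\in J$ and a nonzero real polynomial
$q$ of degree at most two such that, for $d=0,1$,
\begin{equation}\label{e:ode}
q(D)M_d'=0
\end{equation}
on $I+c_d(p^*)$. If $M_d$ is real analytic, \eqref{e:ode} holds on $\R$, and $M_d$ is
not a distribution function.
\item \textbf{(Sufficiency.)} Let $M$ be a nonconstant real solution on $\R$ of an
equation of the form \eqref{e:ode}. Every $p^*\in(0,1)$ has a neighborhood $J$ on
which some smooth $c_0,c_1$ satisfy \eqref{e:coh} with selection, with $M_0=M_1=M$ and
$I=\R$.
\end{enumerate}
\end{theorem}

The proof (Appendix~\ref{app:class}) differentiates \eqref{e:coh} twice in $p$ and
eliminates one treatment arm. The solutions of \eqref{e:ode} are the functions
$b_0+b_1e^{\lambda_1a}+b_2e^{\lambda_2a}$, with real or conjugate exponents, together
with their confluent limits. Linear and exponential means qualify. The probit, logit
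and complementary log-log means fail on every rectangle, however small. For a nonzero
multiple of the raw residual the proof gives $q(D)=-\theta^2D$, so only a linear mean
works.

The theorem takes the control to be a function of the treatment and the propensity
score, as first-stage residuals are. If the control may also depend on the outcome
index, mean independence can be imposed one covariate value at a time. Robins and
Rotnitzky (2004) take that route, which is no longer a two-step regression.

\section{Estimation with a valid instrument}

A model that cannot hold exactly might still yield a good estimator. We therefore turn
to data in which the instrument is valid.

\begin{assumption}[Threshold selection on a latent confounder]\label{a:dgp}
For some function $\pi$,
\[
d=\indic\{\pi(w)+v>0\},\qquad
y=\indic\{\beta_0+x'\beta+\delta d+\theta v\ge\nu\}.
\]
Here $w$, $v$ and $\nu$ are independent, $\nu\sim N(0,1)$, $\theta\ne0$, and the
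support of $v$ is unbounded above and below.
\end{assumption}

When $v\sim N(0,1)$ this is the recursive bivariate probit in index units, with error
correlation $\rho=\theta/\sqrt{1+\theta^2}$. The average treatment effect
$\tau=\E[y(1)-y(0)]$ has the sign of $\delta$.

The researcher fits a probit of $y$ on $X=(1,d,x',r(d,w)')'$, possibly with an offset
$z'\gamma_0$. The vector $r$ holds any finite set of controls built from the first
stage, so it does not vary with the outcome parameters. We take $X$ bounded and
$\E[XX']$ nonsingular. Let $\eta^*$ be the index that maximizes the population probit
likelihood, and let $\delta^*$ be its coefficient on $d$. The fitted average effect is
\begin{equation}\label{e:tau}
\tau^*=\E\big[\Phi\{\eta^*+(1-d)\delta^*\}-\Phi(\eta^*-d\,\delta^*)\big],
\end{equation}
which has the sign of $\delta^*$. Under random sampling with uniformly consistent
estimates of $r$, concavity makes these the probability limits of the two-step
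estimates (Newey and McFadden, 1994, Theorem~2.7).

\subsection{Arbitrary controls and rare outcomes}

Define $\Psi(b)=\Phi^{-1}\{\E\,\Phi(b+\theta v)\}$.

\begin{theorem}[Sign errors for every set of controls]\label{t:rare}
Let Assumption~\ref{a:dgp} hold, let $w$ have finite support, and fix any controls $r$
with $\E[XX']$ nonsingular.
\begin{enumerate}[label=(\alph*),nosep]
\item \textbf{(Rare and common outcomes.)} As $|\beta_0|\to\infty$ with everything
else fixed, $|\Psi(\beta_0)-\beta_0|\to\infty$ and
\begin{equation}\label{e:rare}
\delta^*=\sgn(\theta)\,|\Psi(\beta_0)-\beta_0|+O(1),
\end{equation}
uniformly over offsets $\gamma_0$ in any bounded set. In particular, if
$\delta\theta<0$ and $|\beta_0|$ is large enough, $\tau^*$ and $\tau$ have opposite
signs at every such offset.
\item \textbf{(Generic inconsistency.)} Let $\gamma_0=0$. If $\delta=0$, then
$\delta^*\ne0$ for all but finitely many $\beta_0$. Moreover $\tau^*\ne\tau$ for
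Lebesgue-almost every $(\beta_0,\delta)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rare}. Expansion \eqref{e:rare} also holds with no
controls at all. The controls therefore change the treatment coefficient by a bounded
amount, while the bias that they should remove diverges. Under the null of part (b), a
$t$-test of $\delta=0$ with a vanishing standard error rejects with probability
tending to one, outside finitely many intercepts.

In the bivariate probit, $\Psi(b)=\tilde\sigma b$ with $\tilde\sigma=\sqrt{1-\rho^2}$,
the units factor of TW. Hence
\[
\delta^*=\sgn(\rho)\,(1-\tilde\sigma)\,|\beta_0|+O(1).
\]
In one treatment arm a rare event can be produced by an extreme $v$, so the
probability of the event follows the structural scale. In the other arm selection cuts
off that tail of $v$, so the probability follows the index scale. The second stage
imposes a single scale and assigns the difference to the treatment.

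\subsection{The generalized residual with a weak first stage}

The generalized residual is sometimes defended as an approximation for small $\rho$.
The next result shows that the approximation is not uniform in the first stage, even
when the outcome is neither rare nor common.

\begin{theorem}[Range of the estimand]\label{t:weak}
Let Assumption~\ref{a:dgp} hold with $v\sim N(0,1)$ and
$\pi(w)=\pi_0+x'\pi_x+\pi_zz$. Let $x$ and $z$ be bounded and independent, with $x$ of
dimension at least one, $\Var(x)$ nonsingular, and $z$ scalar and nondegenerate. Use
the single control \eqref{e:gr} and no offset. Fix $\theta\ne0$, $\pi_0\ne0$ and
$\delta$.

For Lebesgue-almost every $(\beta_0,\beta)$ there is $U\in(0,1)$ with the following
property. For every $\epsilon>0$, every number in $(U-1,U)$ equals $\tau^*$ for some
$(\pi_x,\pi_z)$ with $\pi_z>0$ and $\|(\pi_x,\pi_z)\|<\epsilon$.
\end{theorem}

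The proof is in Appendix~\ref{app:weak}. The interval is the no-assumption bound of
Manski (1990), computed from the fitted probabilities of a probit that ignores
endogeneity. The true effect $\tau$ is the same in all these designs. Each design has
a valid and relevant instrument, so the error is a feature of the probability limit
and does not shrink with the sample size.

\subsection{Recommendation}

With a discrete treatment, a residual-inclusion probit or logit should be presented as
an approximation. Its implied violation $H_1-H_0$ can be computed from the fitted
model and reported next to any tipping value. A hypothesis of no effect should be
tested from the reduced form. An effect size requires a model that integrates over the
unobserved first-stage error, such as the bivariate probit, or else bounds. Our
results do not affect the use of the residual to test exogeneity, since the control
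drops out under that null.

\section{Conclusion}

For a finite-valued treatment whose thresholds the instrument separates, no link and
no additive control reconcile endogeneity with an independent instrument. The smallest
implied violation has exact order $S^{R+1}$, which is cubic for a binary treatment.
For a binary treatment with smooth controls and continuous variation, the compatible
analytic means form a small family that contains the linear and exponential models.
When the instrument is valid, the two-step probit can converge to the wrong sign
whichever controls are used.

The results have limits. The constant $C_R$ comes from a compactness argument and is
not explicit, and $V$ and $S$ are suprema over all index values.
Theorem~\ref{t:rare} requires finitely supported regressors, and it does not say how
rare the outcome must be in a given design.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

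Basu, A., Coe, N.~B., and Chapman, C.~G. (2018). 2SLS versus 2SRI: appropriate methods for rare outcomes and/or rare exposures. \emph{Health Economics}, 27:937--955.

Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. \emph{Linear Algebra and its Applications}, 139:165--170.

Cai, B., Small, D.~S., and Ten Have, T.~R. (2011). Two-stage instrumental variable methods for estimating the causal odds ratio: analysis of bias. \emph{Statistics in Medicine}, 30:1809--1824.

Chesher, A. (2005). Nonparametric identification under discrete variation. \emph{Econometrica}, 73:1525--1550.

Clarke, P.~S. and Windmeijer, F. (2012). Instrumental variable estimators for binary outcomes. \emph{Journal of the American Statistical Association}, 107:1638--1652.

Conley, T.~G., Hansen, C.~B., and Rossi, P.~E. (2012). Plausibly exogenous. \emph{Review of Economics and Statistics}, 94:260--272.

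Freedman, D.~A. and Sekhon, J.~S. (2010). Endogeneity in probit response models. \emph{Political Analysis}, 18:138--150.

Han, S. and Kaido, H. (2024). Set-valued control functions. arXiv:2403.00347.

Heckman, J.~J. (1978). Dummy endogenous variables in a simultaneous equation system. \emph{Econometrica}, 46:931--959.

Hobby, C.~R. and Rice, J.~R. (1965). A moment problem in $L_1$ approximation. \emph{Proceedings of the American Mathematical Society}, 16:665--670.

Imbens, G.~W. and Newey, W.~K. (2009). Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica}, 77:1481--1512.

Manski, C.~F. (1990). Nonparametric bounds on treatment effects. \emph{American Economic Review}, 80:319--323.

Newey, W.~K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, volume~4, pages 2111--2245.

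Pinkus, A. (1976). A simple proof of the Hobby--Rice theorem. \emph{Proceedings of the American Mathematical Society}, 60:82--84.

Rivers, D. and Vuong, Q.~H. (1988). Limited information estimators and exogeneity tests for simultaneous probit models. \emph{Journal of Econometrics}, 39:347--366.

Robins, J.~M. and Rotnitzky, A. (2004). Estimation of treatment effects in randomised trials with non-compliance and a dichotomous outcome using structural mean models. \emph{Biometrika}, 91:763--783.

Robins, J.~M. and Wasserman, L. (1997). Estimation of effects of sequential treatments by reparameterizing directed acyclic graphs. In \emph{Proceedings of the Thirteenth Conference on Uncertainty in Artificial Intelligence}, pages 409--420.

Sampford, M.~R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Annals of Mathematical Statistics}, 24:130--132.

Taylor, L. and Wulff, J.~N. (2026). Plausibly exogenous instruments in probit models: sensitivity bounds for average partial and interaction effects. arXiv:2611.23438.

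Tchetgen Tchetgen, E. (2014). A note on the control function approach with an instrumental variable and a binary outcome. \emph{Epidemiologic Methods}, 3:107--112.

Teicher, H. (1963). Identifiability of finite mixtures. \emph{Annals of Mathematical Statistics}, 34:1265--1269.

Terza, J.~V. (1998). Estimating count data models with endogenous switching: sample selection and endogenous treatment effects. \emph{Journal of Econometrics}, 84:129--154.

Terza, J.~V., Basu, A., and Rathouz, P.~J. (2008). Two-stage residual inclusion estimation: addressing endogeneity in health econometric modeling. \emph{Journal of Health Economics}, 27:531--543.

Vansteelandt, S., Bowden, J., Babanezhad, M., and Goetghebeur, E. (2011). On instrumental variables estimation of causal odds ratios. \emph{Statistical Science}, 26:403--422.

Wan, F., Small, D., and Mitra, N. (2018). A general approach to evaluating the bias of 2-stage instrumental variable estimators. \emph{Statistics in Medicine}, 37:1997--2015.

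Wooldridge, J.~M. (2014). Quasi-maximum likelihood estimation and testing for nonlinear models with endogenous explanatory variables. \emph{Journal of Econometrics}, 182:226--234.

Wooldridge, J.~M. (2015). Control function methods in applied econometrics. \emph{Journal of Human Resources}, 50:420--445.

\endgroup

\appendix
\numberwithin{equation}{section}
\section{Proofs}

\subsection{Two inequalities}

The first lemma is an inequality of Landau--Kolmogorov type. Its constants do not
depend on the roots of the polynomial.

\begin{lemma}\label{l:lk}
Let $P$ be a monic complex polynomial of degree $m\ge0$. Let $f$ be a smooth
probability density on $\R$ that is bounded together with all its derivatives. Then
for every $T>0$,
\[
\|f\|_\infty\le 2^m/T+T^m\|P(D)f\|_\infty .
\]
\end{lemma}

\begin{proof}
The case $m=0$ is trivial. For each root $\lambda$ of $P$ we define two kernels, which
vanish outside the stated interval:
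\begin{align*}
A_\lambda(t)&=e^{\lambda t}/T, & B_\lambda(t)&=(1-t/T)e^{\lambda t}
 &&\text{on }[0,T], &&\text{if }\operatorname{Re}\lambda\le0,\\
A_\lambda(t)&=e^{\lambda t}/T, & B_\lambda(t)&=-(1+t/T)e^{\lambda t}
 &&\text{on }[-T,0], &&\text{if }\operatorname{Re}\lambda>0.
\end{align*}
Then $\|A_\lambda\|_1\le1$, $\|A_\lambda\|_\infty\le1/T$ and $\|B_\lambda\|_1\le T$.
Integration by parts gives $h-A_\lambda*h=B_\lambda*(D-\lambda)h$ for every smooth
$h$. These operators commute, so
\[
\prod_{i=1}^m(I-A_{\lambda_i}*)\,f=B_{\lambda_1}*\cdots*B_{\lambda_m}*P(D)f .
\]
The right side is at most $T^m\|P(D)f\|_\infty$ in modulus. The left side is $f$ plus
$2^m-1$ terms. Each of those contains a factor $A_\lambda*f$ and is therefore at most
$1/T$ in modulus.
\end{proof}

\begin{lemma}\label{l:conv}
Fix an integer $m\ge0$ and $B<\infty$. There is $C(m,B)>0$ with the following
property. Let $k$ be a bounded measurable function supported in $[-1,2]$, and let
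$K(\zeta)=\int e^{\zeta t}k(t)\,dt$. Suppose that
\[
\sup_{|\zeta|\le1}|K(\zeta)|\le B,\qquad
\max_{0\le j\le m}\Big|\int t^jk(t)\,dt\Big|\ge1 .
\]
Then every random variable $\nu$ satisfies
\[
\sup_a|\E\,k(\nu-a)|\ge C(m,B)\,Q^{m+1},\qquad Q=\sup_a\Pr(a<\nu\le a+1).
\]
\end{lemma}

\begin{proof}
Suppose not. Then there are admissible $k_n$ and $\nu_n$ such that
$\Delta_n(a)=\E\,k_n(\nu_n-a)$ satisfies $\|\Delta_n\|_\infty/Q_n^{m+1}\to0$.

\emph{Factorization.} By Montel's theorem we may assume that $K_n\to K$ locally
uniformly on the open unit disc. Since $K_n^{(j)}(0)=\int t^jk_n$, the limit vanishes
at $0$ to some order $\ell$ with $0\le\ell\le m$. Choose $b\in(0,1/2)$ so that $K$ has
no zero in $0<|\zeta|\le2b$. By Rouch\'e's theorem, for large $n$ the function $K_n$
has exactly $\ell$ zeros in $|\zeta|\le2b$, and it is bounded away from zero on the
boundary circle, uniformly in $n$. Let $P_n$ be the monic polynomial with these zeros.
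Then $W_n=P_n/K_n$ is holomorphic on that disc and, by the maximum principle,
uniformly bounded. By Cauchy's estimates, its first two derivatives are uniformly
bounded on $|\zeta|\le b$.

\emph{Smoothing.} Write $\hat h(\xi)=\int e^{-i\xi t}h(t)\,dt$. Take a smooth, even,
nonnegative, nonzero function supported in $[-b/2,b/2]$. Let $\psi$ be the square of
its Fourier transform, normalized to integrate to one. Then $\psi$ is a Schwartz
density, $\hat\psi$ is supported in $[-b,b]$, and $\psi\ge\psi_0>0$ on $[-1,1]$. The
density $f_n(a)=\E\,\psi(a-\nu_n)$ is smooth with bounded derivatives, and
$\|f_n\|_\infty\ge\psi_0Q_n$.

Define $h_n$ by $\hat h_n(\xi)=\hat\psi(\xi)W_n(i\xi)$. These transforms have a common
compact support and are bounded in $C^2$. Hence $|h_n(t)|\le C_1/(1+t^2)$ and
$\|h_n\|_1\le C_2$. The function $\check k_n(t)=k_n(-t)$ has Fourier transform
$K_n(i\xi)$, so $h_n*\check k_n=P_n(D)\psi$. Evaluating at $a-\nu_n$ and taking
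expectations gives
\[
P_n(D)f_n=h_n*\Delta_n,\qquad\text{so}\qquad
\|P_n(D)f_n\|_\infty\le C_2\|\Delta_n\|_\infty .
\]

\emph{Conclusion.} Apply Lemma~\ref{l:lk} with $T=2^{\ell+1}/(\psi_0Q_n)$. It gives
$\psi_0Q_n/2\le C_2T^\ell\|\Delta_n\|_\infty$. Thus
$\|\Delta_n\|_\infty\ge C_3Q_n^{\ell+1}\ge C_3Q_n^{m+1}$, with $C_3>0$ independent of
$n$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}\label{app:main}

\emph{(a)} If $L=0$ there is nothing to prove. Otherwise divide $c$ and $\nu$ by $L$,
translate $c$, and exchange $z_0$ and $z_1$ if necessary. This leaves $V$ and $S$
unchanged and makes the convex hull of the support of $\mu_0$ equal to $[0,1]$. Now
$S=\sup_a\Pr(a<\nu\le a+1)$. Put $G_j(t)=\mu_j(-\infty,t)$ and $k=G_0-G_1$. Since
$H_j(a)=\E\,\mu_j[\nu-a,\infty)$,
\[
H_1(a)-H_0(a)=\E\,k(\nu-a).
\]
For $t\in(0,1]$ we have $G_0(t)\in T_0$ and $G_1(t)\in T_1\cup\{0,1\}$. Therefore
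\begin{equation}\label{e:kg}
|k|\ge g\quad\text{on }(0,1].
\end{equation}
If the convex hull of the support of $\mu_1$ misses $[0,1]$, then $k$ has one sign,
and $V\ge gS\ge gS^{R+1}$. Otherwise $k$ is supported in $[-1,2]$, which we now
assume.

\emph{Sign changes.} Suppose that $k$ takes nonzero values of alternating sign at
points $s_0<\dots<s_n$. Let $u_i=\max\{G_0(s_i),G_1(s_i)\}$. The function that is
larger at $s_i$ is strictly smaller at $s_{i+1}$, and both functions are
nondecreasing. Hence $0<u_0<\dots<u_n\le1$, and $u_0,\dots,u_{n-1}$ lie alternately in
$T_0$ and $T_1$. It follows that $n\le R$.

The step function $k$ therefore changes sign at points $t_1<\dots<t_n$ of $[-1,2]$,
with $0\le n\le R$. Put $\Pi_j(t)=\prod_{i\le j}(t-t_i)$, with $\Pi_0=1$. Then
$\Pi_nk$ has one sign almost everywhere.

\emph{Moments.} Let $N=\max_{j\le R}|\int t^jk|$. The absolute values of the
coefficients of $\Pi_j$ sum to at most $3^j$, so
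\begin{equation}\label{e:mom}
\Big|\int\Pi_jk\Big|\le3^jN\quad(j\le n),\qquad\qquad \int|\Pi_nk|\le3^nN .
\end{equation}
By equivalence of norms, there is $a_R>0$ such that $\int_0^1|\Pi|\ge a_R$ for every
monic polynomial $\Pi$ of degree at most $R$. With \eqref{e:kg} and \eqref{e:mom},
this gives $N\ge3^{-R}a_Rg$.

For $|\zeta|\le1$, Newton's interpolation formula gives
\[
e^{\zeta t}=\sum_{j<n}b_j\,\Pi_j(t)+b_n(t)\,\Pi_n(t),\qquad t\in[-1,2].
\]
Each $b_j$ is a divided difference of order $j$ of $t\mapsto e^{\zeta t}$ at points of
$[-1,2]$, so $|b_j|\le e^2/j!$ by the Hermite--Genocchi formula. Then \eqref{e:mom}
yields
\[
\Big|\int e^{\zeta t}k(t)\,dt\Big|\le e^2N\sum_{j\le n}3^j/j!\le e^5N .
\]
Lemma~\ref{l:conv}, applied to $k/N$, gives $V\ge C(R,e^5)\,N\,S^{R+1}$. This proves
\eqref{e:main} with $C_R=\min\{1,\,3^{-R}a_R\,C(R,e^5)\}$.

\medskip
\emph{(b)} We adapt the proof by Pinkus (1976) of the theorem of Hobby and Rice
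(1965). Choose one point from each run, $u_1<\dots<u_R$. Set $u_0=0$, $u_{R+1}=1$ and
$\ell_i=u_i-u_{i-1}$. For $\sigma$ on the unit sphere of $\R^{R+1}$, let $t_0=0$ and
$t_i=\sigma_1^2+\dots+\sigma_i^2$, and define
\[
k_\sigma=\sum_{i=1}^{R+1}\ell_i\sgn(\sigma_i)\,\indic_{(t_{i-1},t_i]} .
\]
The map $\sigma\mapsto(\int t^jk_\sigma)_{j=0}^{R-1}\in\R^R$ is continuous and odd. By
the Borsuk--Ulam theorem it vanishes at some $\sigma$. This $k_\sigma$ is nonzero and
orthogonal to all polynomials of degree below $R$, so it has at least $R$ sign
changes. Hence all $\sigma_i$ are nonzero and their signs alternate.

For $u\in(u_{i-1},u_i]$, let $Q_{\rm e}(u)$ be whichever of $t_{i-1},t_i$ has an even
subscript, and let $Q_{\rm o}(u)$ be the other. Both functions are nondecreasing. The
first jumps exactly at $u_1,u_3,\dots$ and the second at $u_2,u_4,\dots$, up to $u_R$.
One of these two sets lies in $T_0$ and the other in $T_1$. The two functions are
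therefore the quantile functions, at the two instrument values, of a control $c^\circ$
that is nondecreasing along the given orderings. For $1\le j\le R$,
\[
\int_0^1(Q_{\rm e}^j-Q_{\rm o}^j)\,du=\sum_i(-1)^i\ell_i\,(t_i^j-t_{i-1}^j)
=\pm j\int t^{j-1}k_\sigma=0 .
\]
So the first $R$ moments of $c^\circ$ agree at $z_0$ and $z_1$.

Take $F=\Phi$ and $c=\theta c^\circ$ with $\theta>0$. The derivatives of $\Phi$ are
bounded, so Taylor's theorem gives $V\le C_1\theta^{R+1}$. Also
$S=2\Phi(\theta L^\circ/2)-1$, where $L^\circ>0$ is the value of $L$ for $c^\circ$.
Choosing $\theta$ so that $S=s\le1/2$ gives $\theta\le C_2s$, and the first claim
follows.

For the binary claim, let $r_1(p)$ and $r_0(p)$ be the two values of the Pearson
residual, which has mean zero and variance one. Let $\mathcal R_a(t)$ be $\Phi(a+t)$
minus its quadratic Taylor polynomial in $t$. With $c=\theta r$,
\[
H(a)=\Phi(a)+\tfrac12\theta^2\varphi'(a)+p\,\mathcal R_a\{\theta r_1(p)\}
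+(1-p)\,\mathcal R_a\{\theta r_0(p)\}.
\]
Uniformly in $a$, $|\mathcal R_a(t)|\le C_3|t|^3$ and $|\mathcal R_a'(t)|\le C_3t^2$.
Hence $|\partial H/\partial p|$ is at most a constant times $\theta^3$ on
$[\epsilon,1-\epsilon]$. Integrate from $p_0$ to $p_1$ and bound $\theta$ as before,
using $L\ge2\theta$.

\medskip
\emph{(c)} Assume $\theta\ne0$, since otherwise $S=0$. After the normalization in (a),
the variances of $\mu_0$ and $\mu_1$ differ by a number $\kappa>0$ that does not
depend on $\theta$ or $b$. If the two convex hulls are disjoint, then $V\ge gS$ as
before. Otherwise $k$ is supported in $[-1,2]$ and $|k|\le1$, so
$|\int e^{\zeta t}k|\le3e^2$ for $|\zeta|\le1$. Let $m_j$ be the mean of $\mu_j$, so
that $|m_0+m_1|\le3$. We have $\int k=m_1-m_0$, and $2\int tk$ is the difference of the
second moments. Therefore
\[
\kappa=\Big|2\int tk-(m_0+m_1)\int k\Big|
\le5\max\Big\{\Big|\int k\Big|,\ \Big|\int tk\Big|\Big\}.
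\]
Apply Lemma~\ref{l:conv} to $5k/\kappa$ with $m=1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{t:class}}\label{app:class}

\emph{(a)} Put $N_d(a,p)=M_d\{a+c_d(p)\}$, so that $\partial_pN_d=c_d'\,DN_d$. Let
$A=pc_1'$ and $B=(1-p)c_0'$. Differentiating \eqref{e:coh} in $p$, once and then
again, gives
\begin{align}
(1+AD)N_1&=(1-BD)N_0,\label{e:d1}\\
\{A'+c_1'(1+AD)\}DN_1&=\{-B'+c_0'(1-BD)\}DN_0.\label{e:d2}
\end{align}
For fixed $p$ these operators have constant coefficients and commute. Apply $1-BD$ to
\eqref{e:d2} and use \eqref{e:d1} to eliminate $N_0$. Similarly, apply $1+AD$ and
eliminate $N_1$. In both cases we obtain $q_p(D)\,DN_d=0$ on $I$, where
\[
q_p(s)=A'(1-Bs)+B'(1+As)+(c_1'-c_0')(1+As)(1-Bs).
\]

It remains to find $p^*$ with $q_{p^*}\ne0$. If $c_0$ and $c_1$ were both constant,
\eqref{e:d1} would give $N_1=N_0$, which contradicts selection. So
$(c_0',c_1')\ne(0,0)$ throughout some open interval. Suppose that $q_p=0$ for every
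$p$ in it. The coefficient of $s^2$ gives $(c_1'-c_0')\,c_0'c_1'=0$. By continuity,
one of these three factors vanishes identically on a subinterval. On that subinterval
the coefficient of $s$ equals
\[
-(c_1')^2\ \text{ if }c_1'=c_0',\qquad
p\,(c_1')^2\ \text{ if }c_0'=0,\qquad
(1-p)(c_0')^2\ \text{ if }c_1'=0 .
\]
It is nonzero in each case, a contradiction. This proves \eqref{e:ode} on
$I+c_d(p^*)$, and analyticity extends it to $\R$. If $M_d$ were then a distribution
function, the Fourier transform of the density $M_d'$ would vanish wherever
$q(i\xi)\ne0$. By continuity it would vanish everywhere, which is impossible.

\medskip
\emph{(b)} Multiplying $q$ by linear factors, we may assume that it has degree two.
The real solutions of $q(D)f'=0$ form a translation-invariant space with a basis
$1,f_1,f_2$. This space contains $M(a+\cdot)$ for every $a$. It therefore suffices to
keep
\[
p\,f_j(c_1)+(1-p)\,f_j(c_0),\qquad j=1,2,
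\]
constant in $p$. The Jacobian determinant in $(c_0,c_1)$ is
\[
p(1-p)\{f_1'(c_0)f_2'(c_1)-f_2'(c_0)f_1'(c_1)\}.
\]
The Wronskian of $f_1',f_2'$ does not vanish, so this determinant is nonzero at
$(c_0,c_1)=(0,h)$ for all small $h>0$. Because $M$ is not constant, we can choose such
an $h$ that is not a period of $M$. The implicit function theorem gives smooth
$c_0,c_1$ near $p^*$, with values $(0,h)$ at $p^*$. There is selection at $p^*$ by the
choice of $h$. \hfill$\square$

\subsection{Proof of Theorem~\ref{t:rare}}\label{app:rare}

There are finitely many cells $(d,w)$. Each has positive probability and a finite true
index $\eta(d,w)=\Phi^{-1}\{\Pr(y=1\mid d,w)\}$. The population probit log likelihood
is strictly concave and tends to $-\infty$ at infinity, so it has a unique maximizer
$b^*$.

\emph{Step 1: the true indices.} The function $\varphi\circ\Phi^{-1}$ is concave. By
Jensen's inequality, $\E\,\varphi(b+\theta v)\le\varphi\{\Psi(b)\}$, and hence
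$0<\Psi'\le1$. We also use the following fact. If two probabilities tend to zero and
their ratio stays between two positive constants, then their images under $\Phi^{-1}$
differ by $o(1)$. This holds because $\Phi(t+h)/\Phi(t)\to\infty$ as $t\to-\infty$,
for every $h>0$.

Let $\theta>0$ and $\beta_0\to-\infty$. In each cell
$a=\beta_0+x'\beta+\delta d=\beta_0+O(1)$. Since $\Phi(a+\theta v)$ increases in $v$,
a treated cell satisfies
\[
\Phi\{\Psi(a)\}\le\E[\Phi(a+\theta v)\mid v>-\pi(w)]
\le\frac{\Phi\{\Psi(a)\}}{\Pr\{v>-\pi(w)\}} .
\]
For an untreated cell, let $m$ be a median of $v$ given $v\le-\pi(w)$. Then
\[
\tfrac12\Phi(a+\theta m)\le\E[\Phi(a+\theta v)\mid v\le-\pi(w)]\le\Phi\{a-\theta\pi(w)\}.
\]
It follows that
\begin{equation}\label{e:arms}
\eta(1,w)=\Psi(\beta_0)+O(1),\qquad\eta(0,w)=\beta_0+O(1).
\end{equation}
For every $t$ we have $\Phi\{\Psi(\beta_0)\}\ge\Pr(v>t)\,\Phi(\beta_0+\theta t)$, with
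$\Pr(v>t)>0$. So $\liminf\{\Psi(\beta_0)-\beta_0\}\ge\theta t$ for every $t$, and
$\Psi(\beta_0)-\beta_0\to\infty$.

\emph{Step 2: stability of the probit fit.} Index the cells by $j$, with probabilities
$P_j$ and fitted indices $\eta_j^*=X_j'b^*+z_j'\gamma_0$. The first-order condition is
\[
\sum_jP_j\,\frac{\varphi(\eta_j^*)}{\Phi(\eta_j^*)\Phi(-\eta_j^*)}\,
\{\Phi(\eta_j)-\Phi(\eta_j^*)\}\,X_j=0 .
\]
By the mean value theorem it reads $\sum_jW_j(\eta_j-\eta_j^*)X_j=0$ for some
$W_j>0$. For any vector $b^\circ$, then, $b^*-b^\circ$ is the weighted least squares
coefficient of $e_j=\eta_j-z_j'\gamma_0-X_j'b^\circ$ on $X_j$.

We now use a formula that goes back to Jacobi (see Ben-Tal and Teboulle, 1990). Let
$X_{\mathcal A}$ run over the invertible square matrices formed from a subset
$\mathcal A$ of the rows $X_j'$. Cramer's rule and the Cauchy--Binet formula show that
the weighted least squares coefficient is a convex combination of the vectors
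$X_{\mathcal A}^{-1}e_{\mathcal A}$, with weights proportional to
$(\det X_{\mathcal A})^2\prod_{j\in\mathcal A}W_j$. Hence
\[
\|b^*-b^\circ\|\le C\max_j|e_j| ,
\]
where $C$ depends on the vectors $X_j$ but not on the weights.

Choose $b^\circ$ with intercept $\beta_0$, treatment coefficient
$\Psi(\beta_0)-\beta_0$ and all other entries zero. By \eqref{e:arms}, the $e_j$ are
bounded, uniformly over bounded offsets. This proves \eqref{e:rare} for $\theta>0$ and
$\beta_0\to-\infty$.

If $\theta<0$, Step 1 applies with the arms exchanged and the lower tail of $v$ in
place of the upper tail. The leading term of $\delta^*$ then changes sign. If
$\beta_0\to+\infty$, apply these results to $1-y$. This reverses the signs of
$\beta_0$, $\theta$, $\Psi(\beta_0)$ and $\delta^*$, and so gives \eqref{e:rare}
again. Part (a) follows, because $\tau^*$ has the sign of $\delta^*$ and $\tau$ has
the sign of $\delta$.

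\emph{Step 3: part (b).} The cell probabilities and $\tau$ are real analytic in
$(\beta_0,\delta)$, since they are Gaussian convolutions. The probit Hessian is
negative definite. By the analytic implicit function theorem, $\delta^*$ and $\tau^*$
are real analytic on $\R^2$. At $\delta=0$, part (a) shows that
$\beta_0\mapsto\delta^*$ has no zero outside a compact set. It therefore has finitely
many zeros. Since $\tau=0$ at $\delta=0$, the analytic function $\tau^*-\tau$ is not
identically zero, and its zero set has measure zero. \hfill$\square$

\subsection{Proof of Theorem~\ref{t:weak}}\label{app:weak}

\emph{Step 1: the plain probit omits an interaction.} Set $\pi_x=0$ and $\pi_z=0$.
Then $d$ is independent of $x$, and $z$ is independent of $(y,d,x)$. Let $\eta^\circ$
be the index of the population probit of $y$ on $(1,d,x)$, and put
\[
u=\frac{\varphi(\eta^\circ)\{y-\Phi(\eta^\circ)\}}{\Phi(\eta^\circ)\Phi(-\eta^\circ)},
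\qquad \Gamma=\E[u\,d\,x].
\]
The first-order conditions are $\E[u]=\E[ud]=0$ and $\E[ux]=0$. We claim that
$\Gamma\ne0$ for almost every $(\beta_0,\beta)$. Since $x$ is bounded, $\Gamma$ is
real analytic in these parameters, so it suffices to show that it is not identically
zero. For this step we may center $x$.

The true index in arm $d$ is $\eta_d(\beta_0+x'\beta)$, where
$\eta_d(b)=\Phi^{-1}\{\E[\Phi(b+\delta d+\theta v)\mid d]\}$. At $\beta=0$ the plain
probit is correctly specified. Let $W_d>0$ be the probability of arm $d$ times
$\varphi(\eta_d)^2/\{\Phi(\eta_d)\Phi(-\eta_d)\}$, with $\eta_d$ evaluated at
$\beta_0$. Linearize the first-order conditions at $\beta=0$. The two fitted
intercepts do not move to first order, and the fitted slope is
$\bar\eta'\beta+o(\|\beta\|)$, where $\bar\eta'$ is the $W$-weighted mean of
$\eta_0'(\beta_0)$ and $\eta_1'(\beta_0)$. Hence
\[
\Gamma=\frac{W_0W_1}{W_0+W_1}\,\{\eta_1'(\beta_0)-\eta_0'(\beta_0)\}\,\Var(x)\,\beta
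+o(\|\beta\|).
\]
By Step 1 of Appendix~\ref{app:rare}, $\eta_1-\eta_0$ is unbounded, so its derivative
is nonzero at some $\beta_0$. This proves the claim. Fix $(\beta_0,\beta)$ with
$\Gamma\ne0$.

\emph{Step 2: the residual fits that interaction.} Take
$(\pi_x,\pi_z)=\kappa\,(s\Gamma,1)$ with $\kappa>0$ and $s\in\R$. The span of the
regressors is unchanged if we replace the control by
\[
q_{\kappa,s}=\big[r\{d,\pi(w)\}-r(d,\pi_0)\big]/\kappa .
\]
This extends continuously to $\kappa=0$, uniformly on the support, with
\[
q_{0,s}=\dot r_d\,(s\,\Gamma'x+z),\qquad
\dot r_1=\Lambda'(\pi_0),\quad \dot r_0=\Lambda'(-\pi_0).
\]
The function $\Lambda$ is strictly decreasing and strictly convex (Sampford, 1953).
Thus $\dot r_0$ and $\dot r_1$ are negative, and they differ because $\pi_0\ne0$.

For every $\kappa\ge0$, $q_{\kappa,s}$ is strictly monotone in $z$, and $z$ is
nondegenerate given $(d,x)$. So $(1,d,x,q_{\kappa,s})$ has a nonsingular second-moment
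matrix. The population probit coefficients on these regressors are therefore
continuous in $(\kappa,s)$, including at $\kappa=0$. Write $\tilde\delta(\kappa,s)$
and $\vartheta(\kappa,s)$ for the coefficients on $d$ and $q_{\kappa,s}$.

At $\kappa=0$ the profile likelihood in $\vartheta$ is strictly concave. Hence
$\vartheta(0,s)$ has the sign of its derivative at $\vartheta=0$. By the first-order
conditions of Step 1 and the independence of $z$, that derivative is
\[
\E[u\,q_{0,s}]=s\,(\dot r_1-\dot r_0)\,\|\Gamma\|^2 .
\]
In the original parametrization,
\[
\delta^*=\tilde\delta(\kappa,s)
-\frac{\vartheta(\kappa,s)}{\kappa}\,\{\Lambda(\pi_0)+\Lambda(-\pi_0)\}.
\]
As $\kappa\downarrow0$, then, $\delta^*\to+\infty$ for all $s$ of one sign, and
$\delta^*\to-\infty$ for all $s$ of the other sign. Meanwhile the fitted index
$\eta^*$ converges uniformly to a bounded limit $\eta^*_s$.

\emph{Step 3: the range.} Let
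$U(s)=\E[d\,\Phi(\eta_s^*)+(1-d)\,\Phi(-\eta_s^*)]$, with the expectation taken at
$\kappa=0$. By \eqref{e:tau}, $\tau^*\to U(s)$ when $\delta^*\to+\infty$, and
$\tau^*\to U(s)-1$ when $\delta^*\to-\infty$. The function $U(s)$ is continuous and
$\eta_0^*=\eta^\circ$. Put $U=U(0)\in(0,1)$.

Take $s$ near zero on either side, and then $\kappa$ small. This shows that $\tau^*$
comes arbitrarily close to both $U$ and $U-1$ on the set
$\{\pi_z>0,\ \|(\pi_x,\pi_z)\|<\epsilon\}$. That set is connected and $\tau^*$ is
continuous on it, so $\tau^*$ takes every value in $(U-1,U)$. \hfill$\square$

\end{document}
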